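# Asymptotic Exactness of Slack Variable Tests for Robust Stability over Hyper-Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when Slack Variable (SV) tests for robust stability are asymptotically exact. The systems are in continuous or discrete time, and the state matrix is affine in $k$ real parameters ranging over a hyper-rectangle. The tests use parameter-independent SVs and are checked at the vertices. They have $k+1$ levels: the number of derivatives or shifts of the state, and a degree for each parameter. It is proved that they become necessary for all systems if and only if at most one level is kept fixed. In particular, system augmentation, in which only the first level grows, is not asymptotically exact for $k\ge2$. Parameter-dependent SVs do not repair it if their degree and the degree of the positivity certificate stay bounded. The limit of system augmentation is identified as robust stability against certain matrix-valued parameters. It is exact for all plants and all side lengths precisely when the perturbation matrices span a space of dimension at most one, or a space of matrices of rank at most one. In discrete time with zero nominal matrix, it improves the quadratic stability margin by at most the factor two, which is sharp.

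## I. INTRODUCTION

Slack Variables (SVs) are a standard way of turning robustness problems into Linear Matrix Inequalities (LMIs) [1], [2], [3]. A Parameter-inDependent SV (PiDSV) separates the Lyapunov matrix from the system matrices, so that the LMI needs to be checked only at the vertices of the parameter region. The resulting test is conservative, and two refinements are in use. One multiplies the state by monomials in the parameters [4], [5]. The other appends derivatives or shifts of the state [6], [3], and is known as system augmentation. The latter is attractive because the size of each LMI grows linearly with the level and does not depend on the number of parameters.

The basic question about such a hierarchy is whether it eventually becomes necessary. Sato [7] obtained necessity for the positivity check of polynomials over a hyper-rectangle. He used Parameter-Dependent SVs (PDSVs) of second order, let every degree grow, and compared the test with the Sum-Of-Squares (SOS) certificates of [8]. Oliveira *et al.* [9] obtained convergent conditions for an augmented state by using PDSVs and Pólya relaxations. Bliman [10] gave an earlier exact hierarchy, and the optimal worst-case rate of the scalar SOS hierarchy on a hypercube has recently been announced [11]. All these results allow the degree in every parameter to grow. They do not say which levels have to grow. To our knowledge, the exactness of system augmentation with PiDSVs has been neither proved nor disproved.

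This paper settles these questions for affine systems over a hyper-rectangle. First, the limit of system augmentation is computed. Second, the perturbation structures for which this limit is always exact are classified. Third, the discrete-time limit is compared with quadratic stability. Fourth, both refinements are combined, and it is shown that any one level may stay fixed but no two may. The last failure persists for PDSVs and certificates of bounded degree.

Several ingredients have antecedents. Frequency-wise vertex multipliers appear in [12], [13]. Frequency-wise tests are known to be lossless for one real parameter [14] and for rank-one uncertainty [15]. That a multiplier test can be exact for an enlarged, matrix-valued uncertainty is known for diagonal scalings [16] and for Zames–Falb multipliers [17]. The matrix-valued parameters used here form the minimal matrix convex set of [18].

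In what follows, $\langle X\rangle$ means $X+X^*$, inequalities between Hermitian matrices refer to definiteness, and $\otimes$ is the Kronecker product. The symbols $e_i$, $\mathrm i$ and $T_j$ denote the $i$-th unit vector, the imaginary unit and the Chebyshev polynomial of degree $j$.

## II. PRELIMINARIES

This section defines the tests and the problem, and then gives a duality lemma.

### A. Problem Definition

Consider

$$\partial x=A(\theta)x,\qquad A(\theta)=A_0+\sum_{i=1}^k\theta_iA_i\in\mathbb R^{n\times n},\tag{1}$$

where $\partial$ is the forward shift or the time derivative. The constant vector $\theta$ lies in $\Omega=\{\theta:|\theta_i|\le\delta_i\}$, where $\delta_i>0$. The vertex set of $\Omega$ is $\mathcal V$. Stable means Schur or Hurwitz, respectively, and $A_0$ is assumed stable throughout.

Choose *levels* $N\ge1$ and $m=(m_1,\dots,m_k)$, with $m_i\ge0$. Let $\xi$ stack the signals $x_{j,\alpha}=\theta^\alpha\partial^jx$ for $0\le j\le N$ and $0\le\alpha_i\le m_i$. They satisfy

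$$x_{j+1,\alpha}=A(\theta)x_{j,\alpha}\quad(j<N),\qquad x_{j,\alpha+e_i}=\theta_ix_{j,\alpha}\quad(\alpha_i<m_i).\tag{2}$$

Write (2) as $E(\theta)\xi=0$, with $E$ affine in $\theta$. Let $J_0$ select the blocks of $\xi$ with $j<N$, and $J_1$ those with $j>0$. Put

$$\Phi(P)=\begin{cases}J_0^TPJ_0-J_1^TPJ_1&\text{in discrete time},\\-\langle J_0^TPJ_1\rangle&\text{in continuous time}.\end{cases}$$

The test $\mathcal L(N,m)$ asks for one real matrix $F$ and real symmetric matrices $P_v$ such that

$$\Phi(P_v)+\langle FE(v)\rangle>0\qquad(v\in\mathcal V).\tag{3}$$

The matrix $F$ is the PiDSV. *System augmentation* is the sequence $\mathcal L(N,0)$. It is usually stated with $P_v>0$, and Theorem 1 will show that this requirement does not change its limit.

*Lemma 1:* If $\mathcal L(N,m)$ is feasible, then $A(\theta)$ is stable on $\Omega$. It has a polynomial Lyapunov matrix of degree less than $2(N+m_i)$ in $\theta_i$.

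*Proof:* Average (3) with the weights

$$\lambda_v(\theta)=\prod_{i=1}^k\frac{1+v_i\theta_i/\delta_i^2}{2}.\tag{4}$$

On solutions of (2) we have $J_0\xi=S(\theta)x$ and $J_1\xi=S(\theta)A(\theta)x$, where $S$ has degree at most $N-1+m_i$ in $\theta_i$. Hence $S^T(\sum_v\lambda_vP_v)S$ satisfies the strict Lyapunov inequality. No eigenvalue can therefore reach the stability boundary. Since $A_0$ is stable, so is every $A(\theta)$, and this matrix is positive definite. ■

*Problem 1:* Fix some of the levels $N,m_1,\dots,m_k$. Decide whether the tests are *asymptotically exact*, that is, whether every system (1) that is stable on $\Omega$ passes for suitable values of the other levels. For system augmentation, identify the systems that pass.

### B. Matrix-Valued Parameters

A *matrix parameter* of size $r$ is a tuple of Hermitian matrices

$$\Theta_i=\sum_{v\in\mathcal V}v_iX_v,\qquad X_v\ge0,\qquad\sum_{v\in\mathcal V}X_v=I_r.\tag{5}$$

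For $r=1$ these are the points of $\Omega$. In general $\|\Theta_i\|\le\delta_i$, but the $\Theta_i$ need not commute. The matrix parameters of a given size form a convex set containing zero. For an affine matrix $L(\theta)=L_0+\sum_i\theta_iL_i$, put

$$L(\Theta)=L_0\otimes I_r+\sum_iL_i\otimes\Theta_i=\sum_vL(v)\otimes X_v.$$

*Lemma 2:* Let $L(\theta)$ be a complex affine matrix with $\nu$ columns, and let $\mathcal P$ be a real subspace of Hermitian $\nu\times\nu$ matrices. Suppose that no complex $F$ and $\Pi_v\in\mathcal P$ satisfy $\Pi_v+\langle FL(v)\rangle>0$ for all $v$. Then there are a matrix parameter $\Theta$ of size at most $\nu$ and a vector $\xi\ne0$ such that

$$L(\Theta)\xi=0,\qquad\xi^*(\Pi\otimes I)\xi=0\quad(\Pi\in\mathcal P).$$

Conversely, if $\langle FL(v)\rangle>0$ for all $v$, then $L(\Theta)$ is injective for every matrix parameter.

*Proof:* Separating a subspace from the positive definite cone gives $Y_v\ge0$, not all zero, with $\sum_vL(v)Y_v=0$ and $\operatorname{tr}(\Pi Y_v)=0$ for $\Pi\in\mathcal P$. Write $\sum_vY_v=RR^*$, with $R$ of full column rank. Then $Y_v=RX_v^TR^*$ with $X_v$ as in (5), and $\sum_vL(v)RX_v^T=0$. The row-wise vectorization of $R$ is the required $\xi$. For the converse, note that

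$$\langle(F\otimes I)L(\Theta)\rangle=\sum_v\langle FL(v)\rangle\otimes X_v>0.\qquad■$$

For real data, a complex solution $F$ can be replaced by its real part.

## III. MAIN RESULTS

We first compute the limit of system augmentation. We then find the structures for which it is exact and compare it with quadratic stability. The last subsection treats all choices of fixed levels.

### A. Limit of System Augmentation

Put $d(s)=s$ and $w=1/s$ in discrete time. Put $d(s)=1+s$ and $w=(1-s)/(1+s)$ in continuous time. Let $\Lambda$ be the closed instability region, including $\infty$, and let $\Gamma$ be its boundary in the Riemann sphere. They correspond to $|w|\le1$ and $|w|=1$.

*Theorem 1:* The following are equivalent.

(a) $\mathcal L(N,0)$ is feasible for some $N$.

(b) For all large $N$, it is feasible with every $P_v>0$.

(c) For each finite $s\in\Gamma$ there is $F_s\in\mathbb C^{n\times n}$ with $\langle F_s(sI-A(v))\rangle>0$ for all $v\in\mathcal V$.

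(d) $A(\Theta)$ is stable for every matrix parameter $\Theta$.

In (d), sizes at most $n$ suffice.

We need a lemma that also covers $m\ne0$. Let $L_m(s,\theta)$ be the coefficient matrix of the equations

$$d(s)^{-1}(sI-A(\theta))x_\alpha=0,\qquad x_{\alpha+e_i}-\theta_ix_\alpha=0\quad(\alpha_i<m_i).\tag{6}$$

It is continuous on $\Lambda$, and at $s=\infty$ the first group of equations has the identity as its matrix.

*Lemma 3:* Fix $m$. The test $\mathcal L(N,m)$ is feasible for some $N$ if and only if, for each finite $s\in\Gamma$, some complex $F_s$ satisfies

$$\langle F_sL_m(s,v)\rangle>0\qquad(v\in\mathcal V).\tag{7}$$

*Proof:* Put $Z_N(s)=d(s)^{-N}[1\ s\ \cdots\ s^N]^T\otimes I$. Then

$$E(v)Z_N=\tilde ZL_m(s,v),\qquad\tilde Z=\operatorname{diag}(Z_{N-1},Z_N),$$

where the two blocks correspond to the two groups in (6). By the strict Kalman–Yakubovich–Popov lemma [19], $\Phi(P)+\Pi>0$ has a symmetric solution $P$ if and only if $Z_N^*\Pi Z_N>0$ on $\Gamma$. Thus (3) is solvable for a given $F$ exactly when $F_s=Z_N^*F\tilde Z$ satisfies (7) on $\Gamma$. This proves necessity.

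For sufficiency, note that (7) is always solvable at $s=\infty$. It is convex in $F_s$ and open in $(s,F_s)$, so a partition of unity gives a continuous solution on $\Gamma$. Average it with $\overline{F_{\bar s}}$. Fejér approximation then gives a solution which is a Laurent polynomial in $w$ with real coefficients. It has the form $Q(w)^*W(w)$ for real matrix polynomials $Q,W$, where $Q$ is a power of $w$ times $I$.

The functions $s^j/d(s)^N$, $0\le j\le N$, span the real polynomials in $w$ of degree at most $N$. So whenever $N$ exceeds the degrees of $Q$ and $W$, we can write $Q=\hat QZ_N$ and $W=\hat W\tilde Z$ with real constant matrices. Take $F=\hat Q^T\hat W$. ■

*Proof of Theorem 1:* Lemma 3 gives (a)$\Leftrightarrow$(c). Under (c), Lemma 2 shows that no $A(t\Theta)$, $0\le t\le1$, has an eigenvalue on $\Gamma$. Since $A_0$ is stable, (d) follows. Lemma 2 also shows that (d) for sizes at most $n$ implies (c). Clearly (b) implies (a).

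It remains to derive (b) from (a). Take the Laurent polynomial $F_s$ from the proof of Lemma 3 with $m=0$, and put $H=F_sL_0(s,0)$. Then $\langle H\rangle>0$ on $|w|=1$. We use the following theorem of Gohberg and Krein [20]. A matrix function with absolutely summable Fourier coefficients and positive definite Hermitian part factors as $H=H_-^*H_+$, where $H_\pm$ and their inverses are power series in $w$ with absolutely summable coefficients. The normalization $H_+(0)=I$ makes the factors unique, so here they have real coefficients.

Now $F_s=H_-^*\cdot H_+L_0(s,0)^{-1}$. Approximate $H_-$ and $H_+L_0(s,0)^{-1}$ uniformly on $|w|\le1$ by real polynomials $Q$ and $W$. We can keep (7) and keep $W$ invertible on this disc. For each large $N$, construct $F=\hat Q^T\hat W$ and $P_v$ as in Lemma 3.

The equation $\hat WE(v)\xi=0$ is a difference or differential equation of order $N$, with characteristic matrix

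$$d(s)^{N-1}W(w)(sI-A(v)).$$

Its leading coefficient is the value of $W$ at $s=\infty$, which is invertible. It has no characteristic root in $\Lambda$, by Lemma 1. It is therefore a stable system whose state $J_0\xi$ is unconstrained. Along its solutions the SV term in (3) vanishes. Hence $P_v$ satisfies its strict Lyapunov inequality, and $P_v>0$. ■

*Remark 1:* Condition (d) locates the conservatism. However large $N$ is, system augmentation never uses the identity $\theta_1\theta_2=\theta_2\theta_1$.

### B. Structures for Which System Augmentation Is Exact

Fix real matrices $\Delta_1,\dots,\Delta_k$ of a common size, let $\mathcal D$ be their span, and consider

$$A(\theta)=A_0+B\Delta(\theta)C,\qquad\Delta(\theta)=\sum_i\theta_i\Delta_i.\tag{8}$$

*Theorem 2:* The following are equivalent.

(a) For all orders $n$, all real $A_0,B,C$ and all $\delta_1,\dots,\delta_k>0$, stability of (8) on $\Omega$ implies feasibility of some $\mathcal L(N,0)$.

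(b) Either $\dim\mathcal D\le1$, or every matrix in $\mathcal D$ has rank at most one.

*Proof:* We use an elementary fact. If every two members of a family of rank-one matrices share their column space or their row space, then all share the column space or all share the row space. Two rank-one matrices sharing neither have a sum of rank two.

Assume (b) and stability on $\Omega$. We verify Theorem 1(d). If $\Delta(\theta)=\ell(\theta)\Delta$ for a linear form $\ell$, then $\ell(\Theta)$ is Hermitian with spectrum in $\ell(\Omega)$. Diagonalizing it splits $A(\Theta)$ into matrices $A(\theta)$ with $\theta\in\Omega$.

In the rank-one case, the matrices $B\Delta_iC$ are all of the form $b_ic^T$ or all of the form $bc_i^T$. For finite $s\in\Lambda$ there are therefore scalars $g_i(s)$ such that, for every size $r$,

$$\det(sI-A(\Theta))=\det(sI-A_0)^r\det\Big(I_r-\sum_ig_i(s)\Theta_i\Big).$$

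If the last matrix had a unit null vector $y$, the point $\theta_i=y^*\Theta_iy$ of $\Omega$ would satisfy $\sum_ig_i(s)\theta_i=1$. Then $A(\theta)$ would be unstable. This proves (a).

Now suppose that (b) fails. We construct a counterexample in three steps.

*Step 1: Reduction.* By the elementary fact, two of the matrices, say $\Delta_1$ and $\Delta_2$, are independent and have a combination of rank at least two. Multiply all $\Delta_i$ on the left and right by common generic real matrices to obtain $2\times2$ matrices $D_i$. Then $D_1,D_2$ are independent and have an invertible combination, since each property is nonempty and Zariski open. The outer factors can be absorbed in $B$ and $C$. Write $D(\theta)=\sum_i\theta_iD_i$, and set $\theta_3=\dots=\theta_k=0$ for now.

Choose $\delta_1,\delta_2$ so that $D_-=(\delta_1D_1-\delta_2D_2)/2$ is invertible. Introduce coordinates $(t,y)$ by

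$$\theta_1=\delta_1(1+t+y)/2,\qquad\theta_2=\delta_2(1-t+y)/2.$$

The points $(1,0)$ and $(-1,0)$ are the midpoints of the edges $t=1-y$ and $t=-1+y$ of the rectangle. Moreover, $D_-^{-1}D(\theta)=tI+(1+y)K$ for a real non-scalar matrix $K$.

*Step 2: A pencil without a multiplier.* Put $\tau=\operatorname{tr}K$. For $\kappa\in\mathbb C$ put $\beta=\kappa(\tau-\kappa)-\det K$ and

$$L(t,y)=\begin{bmatrix}t-1&0\\0&t+1\end{bmatrix}+y\begin{bmatrix}\kappa&1\\\beta&\tau-\kappa\end{bmatrix}.$$

The last matrix is similar to $K$. So, up to constant invertible factors on both sides, $L$ equals $D(\theta)-W_0$ for a constant complex matrix $W_0$.

The rational function

$$\frac{(\kappa-1)(\tau+1-\kappa)}{\beta}\tag{9}$$

is not constant: its numerator and denominator have equal quadratic coefficients and different linear ones. Choose a non-real $\kappa$ with $\beta\ne0$ at which (9) is non-real. Since

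$$\det L=t^2-1+y\,[\tau(t-1)+2\kappa]+y^2\det K,$$

the only real zeros of $\det L$ are $(\pm1,0)$.

We claim that $\langle FL\rangle\ge0$ on the rectangle forces $F=0$. A semidefinite matrix with a zero diagonal entry has a zero row. Evaluation at $(\pm1,0)$ therefore gives $F=\operatorname{diag}(f_1,f_2)$. On the first edge, the $(1,1)$ entry is $2y\operatorname{Re}[f_1(\kappa-1)]$. As $y$ takes both signs, it vanishes, and so does the off-diagonal entry $y(f_1+\overline{f_2\beta})$. The second edge gives $\operatorname{Re}[f_2(\tau+1-\kappa)]=0$.

If $F\ne0$, then $f_1f_2\beta=-|f_1|^2$ is real and nonzero. Also $f_1f_2(\kappa-1)(\tau+1-\kappa)$ is real, being a product of two imaginary numbers. This makes (9) real, a contradiction.

The center of the rectangle is not a zero of $\det L$, so $M=W_0^{-1}$ exists. The pencil $I-MD(\theta)$ is nonsingular in the interior and admits no nonzero semidefinite multiplier $F$. The latter property is open in $M$, by compactness of $\{\|F\|=1\}$. Multiply $M$ by a number slightly less than one, and take $\delta_3,\dots,\delta_k$ small. Then $I-MD(\theta)$ is nonsingular on all of $\Omega$. On the other hand, Lemma 2 gives a matrix parameter $\Theta$ for which $I-(M\otimes I)D(\Theta)$ is singular.

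*Step 3: Realization.* The set

$$\mathcal U=\{M':\det(I-M'D(\theta))\ne0\text{ on }\Omega\}$$

is open and contains $tM$ and $t\overline M$ for $0\le t\le1$. Choose a real even polynomial $\chi$ with $\chi(0)=0$ and $\chi(\mathrm i)=1$, such that $\chi(\mathrm it)$ is close to $|t|$ on $[-1,1]$. Then

$$p(z)=\chi(z)\operatorname{Re}M+z\operatorname{Im}M$$

maps a thin open ellipse around the segment $[-\mathrm i,\mathrm i]$ into $\mathcal U$, and $p(\mathrm i)=M$.

There is a real polynomial $\psi$ mapping the closed unit disc into this ellipse, with $\psi(0)=0$ and $\psi(u_0)=\mathrm i$ for some $0<|u_0|<1$. Indeed, take the Riemann map $\phi$ with $\phi(0)=0$ and $\phi'(0)>0$. By Hurwitz's theorem, a long Taylor polynomial of $\phi(\rho u)$ will do when $\rho<1$ is close to one.

We have $|d(s)|\ge1$ on $\Lambda$. For a large integer $j$, the equation $d(s_0)^{-j}=u_0$ has a solution $s_0\in\Lambda$. In continuous time this holds because the principal root $u_0^{-1/j}$ has real part greater than one for large $j$.

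The transfer matrix $G(s)=p(\psi(d(s)^{-j}))$ is real, stable and strictly proper. Realize it by $(A_0,B,C)$ with $A_0$ stable. Since $G(\Lambda)\subset\mathcal U$, the matrix $A_0+BD(\theta)C$ is stable on $\Omega$. Since $G(s_0)=M$, the matrix $A(\Theta)$ has the eigenvalue $s_0$. By Theorem 1, every $\mathcal L(N,0)$ fails. ■

Thus even two non-repeated parameters, $\Delta(\theta)=\operatorname{diag}(\theta_1,\theta_2)$, destroy exactness.

### C. Connection to Quadratic Stability

The next theorem is in the spirit of the similarity results of [21]. Its constant does not depend on $n$, $k$ or $N$.

*Theorem 3:* In discrete time, if some $\mathcal L(N,0)$ is feasible, then there is a constant matrix $P>0$ such that

$$(A(\theta)-A_0)^TP(A(\theta)-A_0)<4P\qquad(\theta\in\Omega).\tag{10}$$

In particular, if $A_0=0$, the system is quadratically stable on $\frac12\Omega$. The constant $4$ cannot be lowered, even for $A_0=0$ and $n=k=2$.

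*Proof:* Put $D_v=A(v)-A_0$, so that $D_{-v}=-D_v$. By convexity it suffices to prove (10) at the vertices. If no such $P$ exists, separation gives real $Y_v\ge0$, not all zero, with

$$\sum_vD_vY_vD_v^T\ge4\sum_vY_v.$$

Write the left side as $RR^T$, with $R$ of full column rank. Define $a_v,b_v$ by $2Y_v^{1/2}=Ra_v$ and $D_vY_v^{1/2}=Rb_v$. Then

$$\sum_va_va_v^T\le I=\sum_vb_vb_v^T,\qquad\sum_vD_vRa_vb_v^T=2R.\tag{11}$$

For $|\omega|=1$ put $X_v^\pm=\frac14(a_v\pm\bar\omega b_v)(a_v\pm\bar\omega b_v)^*$. By (11), the sum $\Sigma$ of all these matrices is at most $I$. Hence $X_v=X_v^++X_{-v}^-+2^{-k}(I-\Sigma)$ defines a matrix parameter $\Theta$, and

$$\omega A(\Theta)=\omega A_0\otimes I+\frac12\sum_vD_v\otimes(b_va_v^T+\omega^2a_vb_v^T)=:\Xi(\omega).$$

By Theorem 1, the matrix polynomial $\Xi$ is Schur stable on the unit circle, so its powers tend to zero uniformly there. The maximum principle gives $\Xi(0)^j\to0$. But (11) says that $\Xi(0)$ has the eigenvalue one. This proves (10).

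For sharpness, take $\delta_1=\delta_2=\delta<1$ and

$$A(\theta)=\begin{bmatrix}0&\theta_1+\theta_2\\\theta_1-\theta_2&0\end{bmatrix}.$$

The vertex matrices are $\pm2\delta e_1e_2^T$ and $\pm2\delta e_2e_1^T$, so Theorem 1(c) holds with $F_s=\bar sI$. A product of two of them has the eigenvalue $4\delta^2$. The constant in (10) must therefore exceed $4\delta^2$. ■

### D. Which Levels Must Grow

*Theorem 4:* Fix some of the levels $N,m_1,\dots,m_k$ at arbitrary values.

(a) If at most one level is fixed, the tests are asymptotically exact.

(b) If at least two are fixed, some system (1) is stable for all $\theta\in\mathbb R^k$ and fails the test on $\Omega$ for all values of the other levels.

The case of (a) with $N$ fixed is the PiDSV counterpart of the exactness results in [7], [8], [10]. The possibility of keeping one degree fixed has an analogue for trigonometric SOS factorization [22].

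*Proof of (a):* Assume stability on $\Omega$. Let $\mathcal I$ be the set of parameters whose degrees are free, and set $m_i=\mu$ for $i\in\mathcal I$. We first establish a localization estimate.

Suppose that vectors $x_\alpha$, not all zero, satisfy $x_{\alpha+e_i}=\Theta_ix_\alpha$ for a matrix parameter $\Theta$. Here $\Theta_i$ acts on the second Kronecker factor. Then $x_0\ne0$. For each zero $c_i$ of $T_{\mu+1}(t/\delta_i)$, put

$$\phi_{i,c_i}(t)=\frac{T_{\mu+1}(t/\delta_i)}{t-c_i}.$$

Every $t\in[-\delta_i,\delta_i]$ is within $\pi\delta_i/(2\mu+2)$ of a zero. Consequently,

$$\sum_{c_i}(t-c_i)^2\phi_{i,c_i}(t)^2=(\mu+1)T_{\mu+1}(t/\delta_i)^2\le\frac{\pi^2\delta_i^2}{4(\mu+1)}\sum_{c_i}\phi_{i,c_i}(t)^2.\tag{12}$$

For $c=(c_i)_{i\in\mathcal I}$, form $y_c$ by replacing each monomial $\theta^\alpha$ in $\prod_i\phi_{i,c_i}(\theta_i)$ with $x_\alpha$. The span of these products contains the constant one, so the $y_c$ are not all zero. For each $i\in\mathcal I$, the relations among the $x_\alpha$ give $y_c=\phi_{i,c_i}(\Theta_i)y'$ with $y'$ independent of $c_i$. We may therefore apply (12) to $\Theta_i$ by the spectral theorem. For $r_c=\sum_{i\in\mathcal I}(A_i\otimes(\Theta_i-c_iI))y_c$ this yields

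$$\sum_c\|r_c\|^2\le\epsilon^2\sum_c\|y_c\|^2,\qquad\epsilon=\frac{\pi}{2\sqrt{\mu+1}}\sum_{i\in\mathcal I}\delta_i\|A_i\|.\tag{13}$$

*A degree, say $m_k$, is fixed.* Suppose that the test fails for every $N$. Lemmas 2 and 3 give a finite $s\in\Gamma$ and vectors $x_\alpha$ as above with $(sI-A(\Theta))x_\alpha=0$. Hence

$$(sI-A(c_1I,\dots,c_{k-1}I,\Theta_k))\,y_c=r_c.$$

The singular values of $sI-A(\theta)$ have a lower bound $\gamma>0$ over all finite $s\in\Gamma$ and all $\theta\in\Omega$. Diagonalizing $\Theta_k$ gives $\|r_c\|\ge\gamma\|y_c\|$. This contradicts (13) for large $\mu$.

*The level $N$ is fixed.* Suppose that the test fails. Apply Lemma 2 to $E$, with $\mathcal P$ the range of $\Phi$. By (2), the resulting $\xi$ has $x_{0,0}\ne0$. Form $y_c$ from the $x_{0,\alpha}$. The same combination of the $x_{1,\alpha}$ equals $(A(c)\otimes I)y_c+r_c$.

Let $P_c$ solve the Lyapunov equation for $A(c)$ with decrease $I$. These matrices are bounded uniformly over $c\in\Omega$. Let $P$ be the matrix of the quadratic form $\sum_cy_c^TP_cy_c$ in the variables $J_0\xi$. Then

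$$0=\xi^*(\Phi(P)\otimes I)\xi\ge(1-C_0\epsilon-C_0\epsilon^2)\sum_c\|y_c\|^2,$$

with $C_0$ independent of $\mu$. This is impossible for large $\mu$. The case with no fixed level follows as well. ■

For (b), we first prove a stronger statement which allows PDSVs. Let $\Pi_0$ be the orthogonal projection onto the block $x_{0,0}$.

*Theorem 5:* Let $k=2$ and $\mu\ge2$. Some system (1), stable for all $\theta\in\mathbb R^2$, admits no identity

$$\Phi(P(\theta))+\langle F(\theta)E(\theta)\rangle-\varepsilon\Pi_0=\sum_lq_l(\theta)S_l(\theta)^TS_l(\theta)\tag{14}$$

with $N$ arbitrary, $m_1,m_2\le\mu$ and $\varepsilon>0$. Here $P$, $F$ and $S_l$ are real polynomial matrices, and each $q_l$ is a possibly empty product of factors $\delta_i\pm\theta_i$. The matrices $P$, $F$ and each term on the right have total degree at most $\mu$.

*Proof:* Rescale so that $\delta_1=\delta_2=1$, and put $h=8\mu+2$.

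*Step 1: The system.* Let $\mathcal S_i$ be the discrete-time system with input $u$, output $z_h$ and equations

$$z_0^+=u,\qquad z_1^+=\theta_iz_0,\qquad z_{j+1}^+=2\theta_iz_j-z_{j-1}\quad(1\le j<h).$$

Connect copies in series and in parallel to form $-\frac14(\mathcal S_1\mathcal S_2-\mathcal S_2\mathcal S_1)^2$, and feed the output back to the input. The closed-loop matrix $\hat A(\theta)$ is affine. The open-loop state matrix is strictly triangular, and the loop transfer function is zero. Hence $\hat A(\theta)$ is nilpotent for all $\theta$. Take $A=\hat A$ in discrete time and $A=\hat A-I$ in continuous time.

*Step 2: Matrices that commute over short distances.* We use lattice shifts with localized flux, a device familiar from magnetic translations. Take an orthonormal basis $e_{a,b}$, with $a,b$ integers modulo $2h$, and put

$$U_1e_{a,b}=e_{a+1,b},\qquad U_2e_{a,b}=\pm e_{a,b+1}.$$

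The minus sign is used exactly when $b\in\{h/2,3h/2\}$ and $h/2<a\le3h/2$. Both matrices are orthogonal, and $U_i^{2h}=I$. With $\Theta_i=(U_i+U_i^{-1})/2$, we have $T_j(\Theta_i)=(U_i^j+U_i^{-j})/2$, and so $T_h(\Theta_i)=U_i^h$.

Let $\mathcal H_0$ be spanned by the $e_{a,b}$ with both indices in $\{0,h\}$. Let $\mathcal H_1$ be spanned by those with at least one index in $\{0,h\}$. On $\mathcal H_0$, the involutions $U_1^h$ and $U_2^h$ anticommute, so

$$-\tfrac14(U_1^hU_2^h-U_2^hU_1^h)^2=I\quad\text{on }\mathcal H_0.\tag{15}$$

On $\mathcal H_1$, the action of a word of length less than $h/2$ in $U_1^{\pm1},U_2^{\pm1}$ depends only on its two net exponents. Indeed, the word moves $e_{a,b}$ along a lattice path. If $b\in\{0,h\}$, this path meets no minus sign. If $a\in\{0,h\}$, it stays among columns that all have the same sign pattern.

*Step 3: The contradiction.* Substitute $\Theta_i$ for $\theta_i$ in the system. A constant input $\eta\in\mathcal H_0$ gives $\mathcal S_i$ the steady state $z_j=T_j(\Theta_i)\eta\in\mathcal H_1$ and the output $U_i^h\eta\in\mathcal H_0$. By (15), there is thus an $x\ne0$, with all components in $\mathcal H_1$, such that $\hat A(\Theta)x=x$.

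Put $x_{0,\alpha}=\Theta_1^{\alpha_1}\Theta_2^{\alpha_2}x$. For $j\ge1$, put $x_{j,\alpha}=x_{0,\alpha}$ in discrete time and $x_{j,\alpha}=0$ in continuous time. Every word applied to $x$ below has length at most $4\mu<h/2$, so its factors may be reordered freely. In particular, $E(\Theta)\xi=0$.

Substitute $\Theta$ in (14) and evaluate the quadratic form at $\xi$. The SV term vanishes. The $\Phi$ term vanishes because $J_0\xi=J_1\xi$ in discrete time and $J_1\xi=0$ in continuous time. So the left side is $-\varepsilon\|x\|^2<0$. Since

$$I\pm\Theta_i=\tfrac12(I\pm U_i)^T(I\pm U_i),$$

each term on the right becomes a squared norm after reordering. This is a contradiction. ■

*Remark 2:* The form (14) covers SOS and Pólya certificates of bounded degree. It also covers vertex tests in the variables $\theta_i^2$, as used in [7]. Theorem 5 bounds the degree of the certificate as well as that of the SV. It makes no claim about an exact check of the parameter-dependent inequality.

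*Proof of Theorem 4(b):* Suppose first that $m_1$ and $m_2$ are fixed. Take the system of Theorem 5 with $\mu=\max(m_1,m_2,2)$, and put $A_i=0$ for $i\ge3$. If (3) held, average it with (4), set $\theta_i=0$ for $i\ge3$, and restrict to the blocks with $\alpha_i=0$ for $i\ge3$. For small $\varepsilon$ this gives an identity (14), which is impossible.

Suppose next that $N$ and $m_1$ are fixed. Put $h=2(N+m_1)$, $t=T_h(\theta_1/\delta_1)$ and

$$K(\theta_1)=g\begin{bmatrix}t&-1\\t^2&-t\end{bmatrix},\qquad K^2=0.$$

Write $K=K_\ell\cdots K_1$ with affine rectangular factors. To do so, generate $z,\theta_1z,\dots,\theta_1^{2h}z$ one power at a time and finish with a constant matrix. The number $\ell$ does not depend on $g$. Define

$$\hat A(z_1,\dots,z_\ell)=(K_\ell z_\ell,\ K_1z_1,\dots,K_{\ell-1}z_{\ell-1}).$$

Then $\hat A^{3\ell}=0$, and $\hat A^\ell$ acts as $K$ on the first block. Take $A=\hat A$ or $A=\hat A-I$ as before.

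In the norm defined by any Lyapunov matrix $P$ of $A$, we have $\|\hat A^\ell\|_P\le C_\ell$ for a constant depending only on $\ell$. In discrete time, $C_\ell=1$. In continuous time, the matrices

$$e^{jA}=e^{-j}\sum_{r<3\ell}\frac{j^r}{r!}\hat A^r,\qquad j=0,\dots,3\ell-1,$$

are contractions. Inverting a Vandermonde matrix expresses $\hat A^\ell$ as a fixed combination of them.

Choose $g=C_\ell$. When $t=\pm1$, we have $K(1,-t)^T=2gt(1,t)^T$. Regarding these vectors as elements of the first block, we obtain $2\|(1,t)\|_P\le\|(1,-t)\|_P$, and hence $tP_{12}<0$. The value of $t$ alternates between $1$ and $-1$ at $h+1$ points of $[-\delta_1,\delta_1]$. Every polynomial Lyapunov matrix therefore has degree at least $h$ in $\theta_1$. By Lemma 1, the test fails. ■

The orders of these counterexamples grow with the fixed levels. For system augmentation itself, three states suffice, as the next section shows.

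## IV. NUMERICAL EXAMPLE

Let $\Omega=[-\delta,\delta]^2$, and consider a form of the classical non-triangularizable space of nilpotent matrices [23],

$$\hat A(\theta)=\begin{bmatrix}0&\theta_1&\theta_2\\\theta_2&0&0\\-\theta_1&0&0\end{bmatrix}.\tag{16}$$

Take $A=\hat A$ in discrete time and $A=\hat A-I$ in continuous time. Both systems are stable for every $\delta$. All values below are computed exactly.

The nonzero eigenvalues of $\hat A(\Theta)$ are the square roots of the nonzero eigenvalues of the skew-Hermitian matrix $\Theta_1\Theta_2-\Theta_2\Theta_1$. By (5), $\Theta_i=Q^*S_iQ$, where the isometry $Q$ stacks the $X_v^{1/2}$ and $S_i=\operatorname{diag}_v(v_iI)$. With the unitary matrix $J=2QQ^*-I$,

$$\Theta_1\Theta_2-\Theta_2\Theta_1=\tfrac12Q^*(S_1JS_2-S_2JS_1)Q.$$

Its norm is thus at most $\delta^2$. The eigenvalues $\pm\mathrm i\delta^2$ are attained by

$$X_v=\frac14\left(I_2+\frac1{\sqrt2\,\delta}\begin{bmatrix}v_1&v_2\\v_2&-v_1\end{bmatrix}\right).$$

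The largest possible modulus of an eigenvalue of $\hat A(\Theta)$ is therefore $\delta$, and the largest possible real part is $\delta/\sqrt2$. Theorem 1 gives the second row of Table I.

For quadratic stability, a quarter turn of $\theta$ corresponds to a quarter turn of the last two states. Averaging reduces a common Lyapunov matrix to $\operatorname{diag}(p,1,1)$. The conditions become $2\delta^2\max(p,1/p)<1$ in discrete time and $\delta^2(p+1/p)<2$ in continuous time. Both are weakest at $p=1$, which gives the first row.

TABLE I
SUPREMUM OF CERTIFIED $\delta$ FOR (16)

| Test | Discrete time | Continuous time |
|---|---|---|
| Quadratic stability | $1/\sqrt2$ | $1$ |
| System augmentation, any $N$ | $1$ | $\sqrt2$ |
| Only one level fixed (Theorem 4) | $\infty$ | $\infty$ |
| True margin | $\infty$ | $\infty$ |

## V. CONCLUSIONS

For affine systems over a hyper-rectangle, the vertex tests (3) with PiDSVs are asymptotically exact if and only if at most one of their $k+1$ levels is fixed. Parameter dependence of the SVs is then unnecessary. When two parameter degrees are fixed, PDSVs and certificates of bounded degree do not restore exactness. System augmentation converges to robust stability against matrix-valued parameters. It is exact for all plants and side lengths only for one-dimensional and rank-one perturbation structures, and its margin can be finite when the true margin is infinite. How fast the free levels must grow in the exact cases has not been determined here.

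## REFERENCES

[1] M. C. de Oliveira, J. Bernussou, and J. C. Geromel, "A New Discrete-Time Robust Stability Condition," *Systems & Control Letters*, Vol. 37, 1999.

[2] D. Peaucelle, D. Arzelier, O. Bachelier, and J. Bernussou, "A New Robust D-Stability Condition for Real Convex Polytopic Uncertainty," *Systems & Control Letters*, Vol. 40, 2000.

[3] Y. Ebihara, D. Peaucelle, and D. Arzelier, *S-Variable Approach to LMI-Based Robust Control*, Springer, London, 2015.

[4] M. Sato and D. Peaucelle, "Robust Stability/Performance Analysis for Uncertain Linear Systems via Multiple Slack Variable Approach: Polynomial LTIPD Systems," *Proc. CDC*, 2007.

[5] D. Peaucelle and M. Sato, "LMI Tests for Positive Definite Polynomials: Slack Variable Approach," *IEEE Trans. Automatic Control*, Vol. 54, 2009.

[6] Y. Ebihara, D. Peaucelle, D. Arzelier, and T. Hagiwara, "Robust Performance Analysis of Linear Time-Invariant Uncertain Systems by Taking Higher-Order Time-Derivatives of the State," *Proc. CDC and ECC*, 2005.

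[7] M. Sato, "Parameter-Dependent Slack Variable Approach for Positivity Check of Polynomials over Hyper-Rectangle," *Proc. ACC*, 2009.

[8] C. W. Scherer and C. W. J. Hol, "Matrix Sum-of-Squares Relaxations for Robust Semi-Definite Programs," *Mathematical Programming*, Vol. 107, 2006.

[9] R. C. L. F. Oliveira, M. C. de Oliveira, and P. L. D. Peres, "Convergent LMI Relaxations for Robust Analysis of Uncertain Linear Systems Using Lifted Polynomial Parameter-Dependent Lyapunov Functions," *Systems & Control Letters*, Vol. 57, 2008.

[10] P.-A. Bliman, "A Convex Approach to Robust Stability for Linear Systems with Uncertain Scalar Parameters," *SIAM Journal on Control and Optimization*, Vol. 42, 2004.

[11] A. Taveira Blomenhofer *et al.*, "Optimal Degree Bounds for Sum-of-Squares Representations," arXiv:2610.24638, 2026.

[12] M. Fu and N. E. Barabanov, "Improved Upper Bounds for the Mixed Structured Singular Value," *IEEE Trans. Automatic Control*, Vol. 42, 1997.

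[13] T. Iwasaki and S. Hara, "Well-Posedness of Feedback Systems: Insights into Exact Robustness Analysis and Approximate Computations," *IEEE Trans. Automatic Control*, Vol. 43, 1998.

[14] G. Meinsma, Y. Shrivastava, and M. Fu, "A Dual Formulation of Mixed μ and on the Losslessness of (D,G) Scaling," *IEEE Trans. Automatic Control*, Vol. 42, 1997.

[15] A. Rantzer and A. Megretski, "A Convex Parameterization of Robustly Stabilizing Controllers," *IEEE Trans. Automatic Control*, Vol. 39, 1994.

[16] J. A. Ball, G. Groenewald, and S. ter Horst, "Bounded Real Lemma and Structured Singular Value versus Diagonal Scaling: The Free Noncommutative Setting," *Multidimensional Systems and Signal Processing*, Vol. 27, 2016.

[17] A. Kharitenko and C. W. Scherer, "On the Exactness of a Stability Test for Lur'e Systems with Slope-Restricted Nonlinearities," arXiv:2210.14992, 2022.

[18] K. R. Davidson, A. Dor-On, O. M. Shalit, and B. Solel, "Dilations, Inclusions of Matrix Convex Sets, and Completely Positive Maps," *International Mathematics Research Notices*, 2017.

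[19] A. Rantzer, "On the Kalman–Yakubovich–Popov Lemma," *Systems & Control Letters*, Vol. 28, 1996.

[20] I. C. Gohberg and M. G. Krein, "Systems of Integral Equations on a Half Line with Kernels Depending on the Difference of Arguments," *American Mathematical Society Translations*, Ser. 2, Vol. 14, 1960.

[21] O. M. Shalit and E. Shamovich, "A Spectral Radius for Matrices over an Operator Space," *Advances in Mathematics*, 2025.

[22] J. S. Geronimo and M.-J. Lai, "Factorization of Multivariate Positive Laurent Polynomials," *Journal of Approximation Theory*, Vol. 139, 2006.

[23] B. Mathes, M. Omladič, and H. Radjavi, "Linear Spaces of Nilpotent Matrices," *Linear Algebra and its Applications*, Vol. 149, 1991.
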